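# A SHORT PROOF OF THE SELECTION CONSISTENCY OF THE ADAPTIVE LASSO UNDER A GENERALIZED SPARSITY CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Horowitz and Huang (2013) states that, in a high-dimensional linear model, the adaptive LASSO separates a few large coefficients from many small ones with probability tending to one. We give a short proof that includes the analysis of the first-stage LASSO. It rests on one inequality, obtained by expanding a square, which is applied to the noiseless LASSO, the LASSO, and the adaptive LASSO in turn. The printed statement omits three conditions on which its original proof relies. We state them, in forms no stronger than that proof needs, and show by examples that none can be dropped. Our lower bound on the second penalty parameter is sharp.

*Key words and phrases:* Adaptive LASSO, screening rule, sparse Riesz condition, variable selection.

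## 1. Introduction

This paper is concerned with the linear model

$$Y_i=\sum_{j=1}^p X_{ij}\beta_{0j}+\varepsilon_i;\qquad i=1,\dots,n, \tag{1.1}$$

in which the covariates are nonrandom and scaled so that $n^{-1}\sum_i X_{ij}^2=1$. The coefficients and their number $p\ge2$ may depend on $n$, and $p>n$ is allowed. The indices are divided into a set $A_0$ of large coefficients, whose size stays bounded, and a set $A_s$ of small ones. The latter obey the generalized sparsity condition (GSC)

$$\sum_{j\in A_s}|\beta_{0j}|\le\eta_n. \tag{1.2}$$

Theorem 1 of Horowitz and Huang (2013), hereafter HH, asserts that with probability tending to one the adaptive LASSO sets every small coefficient to zero and gives every large one its correct sign. Their proof has two parts. The behavior of the first-stage LASSO is quoted from Zhang and Huang (2008), and this part holds most of the difficulty. The second stage is then treated by bounding the probabilities of six events.

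We replace both parts with one argument. If a pair of vectors satisfies the optimality conditions for a response close to the observed one, then every covariate whose constraint has enough slack is dropped by the estimator. Used on the first stage, this fact confines the LASSO to a *nonrandom* set of boundedly many covariates. The noise that reaches the second stage is therefore $O_p(n^{-1/2})$, however large $p$ is, and one more use of the same fact finishes the proof. We take from the literature only the Karush-Kuhn-Tucker (KKT) conditions and the standard subgaussian tail bound.

The statement needs some care, because it is false if read literally. The result of Zhang and Huang requires lower bounds on the first penalty parameter and on the rank in the design condition, and HH do not reproduce these. Their second-stage argument also uses an unstated lower bound on the second penalty parameter. We make these three conditions explicit and add no others. We do not treat the separate results of HH on nonconvex penalties and additive models.

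Section 2 discusses earlier work. Section 3 states the theorem and compares its conditions with those of the original proof. Section 4 gives the counterexamples, and Section 5 concludes. The proof is in the Appendix.

## 2. Review of the Literature

The LASSO of Tibshirani (1996) selects the correct model only under an irrepresentable condition on the design (Zhao and Yu (2006)). Zou (2006) introduced the adaptive LASSO to avoid that condition when $p$ is fixed, and Huang, Ma, and Zhang (2008) treated large $p$. Zhang and Huang (2008) bounded the model size and error of the LASSO under the GSC and a sparse Riesz condition, through a detailed analysis of the solution path.

The shortest other route we know to a result like that of HH has three steps. A block decomposition turns sparse eigenvalue bounds into a restricted eigenvalue bound, and a cone argument then bounds the LASSO error (Bickel, Ritov, and Tsybakov (2009)). A separate analysis handles the weighted problem (Zhou, van de Geer, and Bühlmann (2009); van de Geer, Bühlmann, and Zhou (2011)). That route allows a growing number of large coefficients. However, it controls the noise by a maximum over all $p$ covariates, so it needs a second penalty parameter of order at least $\log p$. It thus misses part of the range that HH allow. The proof here uses neither blocks nor cones, and it reaches the sharp threshold $\sqrt{\log p}$.

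Our ingredients have precedents. Lemma A.1 is a form of the firm nonexpansiveness of the LASSO residual, which is a projection onto a polytope (see Tibshirani and Taylor (2012)). Its use to discard covariates is the safe screening idea of El Ghaoui, Viallon, and Rabbani (2010) and Wang, Wonka, and Ye (2015), whose purpose was computation. Counting covariates by an upper sparse eigenvalue along a path of problems comes from Zhang and Huang (2008). Foucart, Tadmor, and Zhong (2023) compare model size with the length of the residual, as we do in Lemma A.2, but bound that length by a null space property. We bound it by continuity.

Meinshausen and Yu (2009) compare the LASSO with its noiseless version. Javanmard and Montanari (2013) show that the two have the same support under a generalized irrepresentable condition, and Duval and Peyré (2015) locate the support at low noise by means of the active constraints. We keep all constraints that are more than half active, which makes an irrepresentable condition unnecessary. The vector $u$ in our last step is a weighted form of the certificate of Fuchs (2004). The contribution of this paper is the way these ideas are combined.

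## 3. The Linear Model

Section 3.1 defines the estimator and states the results. Section 3.2 explains the three conditions that are implicit in HH.

### 3.1. The adaptive LASSO

Write (1.1) as $y=X\beta_0+\varepsilon$, and let $x_j$ be the $j$th column of $X$. The LASSO estimator $\tilde\beta$ minimizes

$$0.5\|y-X\beta\|_2^2+\lambda_1\sum_{j=1}^p|\beta_j|. \tag{3.1}$$

Let $\tilde A_1=\{j:\tilde\beta_j\ne0\}$. The adaptive LASSO estimator $\hat\beta$ minimizes

$$0.5\|y-X\beta\|_2^2+\lambda_2\sum_{j\in\tilde A_1}\frac{|\beta_j|}{|\tilde\beta_j|} \tag{3.2}$$

over vectors that vanish outside $\tilde A_1$. If a minimizer is not unique, any one may be used.

For $u,v\in\mathbb R^n$, put $\langle u,v\rangle=u'v/n$ and $\|u\|_n^2=\langle u,u\rangle$, so that $\|x_j\|_n=1$. Let $\beta^*$ equal $\beta_0$ on $A_0$ and zero on $A_s$, and let $f=X(\beta_0-\beta^*)$. By (1.2), $\|f\|_n\le\eta_n$. Set

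$$k=|A_0|,\qquad \ell=\frac{\lambda_1}n,\qquad \mu=\frac{\lambda_2}n,\qquad h_n=\sqrt{\frac{\log p}n}.$$

Conditions labeled (A) are those of HH.

**(A1)** The $\varepsilon_i$ are independent and identically distributed with mean zero, and $P(|\varepsilon_i|>z)\le Ke^{-Cz^2}$ for all $z\ge0$, where $C$ and $K$ are positive constants.

**(A2)** For a fixed integer $q$ and a constant $c_1$, $k\le q$ and $\eta_n\le c_1\sqrt q\,\ell$.

**(A3)** The sparse Riesz condition holds with rank $q$. That is, there are constants $0<c_*<c^*<\infty$ such that $c_*\|v\|_2^2\le\|Xv\|_n^2\le c^*\|v\|_2^2$ whenever $v$ has at most $q$ nonzero components.

Under (A1) there is a constant $\sigma>0$ such that $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$ (Vershynin (2018), Proposition 2.5.2). For normal errors, $\sigma$ can be the standard deviation. It follows that $E\varepsilon_i^2\le\sigma^2$ and, by Chernoff's bound, that

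$$P(|\langle a,\varepsilon\rangle|>z)\le2\exp\Big(-\frac{nz^2}{2\sigma^2}\Big) \tag{3.3}$$

for $z\ge0$ and nonrandom $a$ with $\|a\|_n\le1$.

The two implicit conditions on the first stage are as follows.

**(B1)** $L\sqrt{n\log p}\le\lambda_1=O(\sqrt{n\log p})$ for a constant $L>2\sqrt2\,\sigma$.

**(B2)** $q>k+D_n$, where $D_n=4c^*\{\kappa^2+(\kappa\|f\|_n+\eta_n)/\ell\}$ and $\kappa=\sqrt{k/c_*}$.

**Lemma 1.** *Let* (A1)–(A3), (B1), *and* (B2) *hold, and suppose that $p$ is bounded or tends to infinity. Then*

(i) *there are nonrandom sets $U=U_n$ of bounded size such that $P(\tilde A_1\subseteq U)\to1$;*

(ii) $\|\tilde\beta-\beta^*\|_2=O_p(h_n)$.

The remaining conditions concern the second stage. Let $C_{A_0}=X_{A_0}'X_{A_0}/n$, where $X_{A_0}$ consists of the columns indexed by $A_0$, and let $b_{n1}=\min_{j\in A_0}|\beta_{0j}|$.

**(A4)** The eigenvalues of $C_{A_0}$ are bounded away from zero and infinity.

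**(A5)** As $n\to\infty$,

$$\frac{\lambda_2}{nb_{n1}^2}+\frac{h_n+\eta_n}{b_{n1}}+\frac{n\eta_n(h_n+\eta_n)}{\lambda_2}\to0.$$

**(B3)** $\lambda_2/\sqrt{\log p}\to\infty$.

Condition (A4) follows from (A2) and (A3). It is listed to preserve the numbering of HH.

**Theorem 1.** *Let* (A1)–(A5) *and* (B1)–(B3) *hold. Then, as $n\to\infty$,*

$$P\big(\hat\beta_j=0\ \text{ for all } j\in A_s,\quad \operatorname{sgn}\hat\beta_j=\operatorname{sgn}\beta_{0j}\ \text{ for all } j\in A_0\big)\to1.$$

### 3.2. The implicit conditions

The upper bound in (B1) appears in Lemma 1 of HH. The rate of convergence in that lemma is Theorem 3 of Zhang and Huang (2008), whose hypotheses imply both (B1) and (B2). That theorem takes $\lambda_1=2\sigma\sqrt{2(1+c_0)c^*n\log p}$, with $c_0>0$ for its error probability to vanish. This gives (B1) because $c^*\ge1$. Their condition (3.1) on the rank requires, in our notation,

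$$q\ge2k+1+4c^*\Big\{\kappa^2+\frac{\kappa\bar\eta+\eta_n}{\ell}\Big\},\qquad \bar\eta=\max_{A\subseteq A_s}\Big\|\sum_{j\in A}\beta_{0j}x_j\Big\|_n .$$

This gives (B2) because $\bar\eta\ge\|f\|_n$. In the leading case $\eta_n=o(n^{-1/2})$, (B2) holds for large $n$ if $q>k(1+4c^*/c_*)$.

Condition (B3) is needed where HH bound the probability of their event $B_{n4}$. They evaluate a subgaussian tail at a constant multiple of $\lambda_2/\{n^{1/2}(h_n+\eta_n)\}$, and this quantity diverges only if (B3) holds. The condition follows from (A5) when $\eta_n\ge n^{-1/2}$. It also holds for both tuning rules that HH propose: $\lambda_2\propto\sqrt{\log n}$ for fixed $p$, and $\lambda_2\propto\log p$ for $p>n$.

## 4. Examples

This section shows that Theorem 1 fails if any one of (B1)–(B3) is removed. In each example the errors are standard normal and $\eta_n=0$. Orthonormality refers to $\langle\cdot,\cdot\rangle$.

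**Example 1: the first penalty.** Take $p=n-1$ orthonormal columns, $\beta_0=(1,0,\dots,0)'$, $\lambda_1=\sqrt{n\log p}$, $\lambda_2=(\log p)/2$, and $q$ large. Only the lower bound in (B1) is violated. With $z_j=\langle x_j,y\rangle$, we have $|\tilde\beta_j|=(|z_j|-h_n)_+$, and $\hat\beta_j\neq0$ exactly when $|z_j\tilde\beta_j|>h_n^2/2$. Now $\max_{j\ge2}|z_j|/h_n\to\sqrt2$ in probability, and $\sqrt2(\sqrt2-1)>1/2$. Hence a covariate with a zero coefficient is selected with probability tending to one.

**Example 2: the rank.** Take $k=q=1$ and $x_1=x_2$. With $\log p=o(n)$ and suitable penalties, all conditions except (B2) hold. The coefficient vectors $(1,0,0,\dots)'$ and $(0,1,0,\dots)'$ give the same distribution of the data, so no procedure selects consistently under both.

**Example 3: the second penalty.** We use a design from Zhao and Yu (2006). Let $3\le p<n$, with $p$ fixed or tending to infinity. Let $x_1,x_2,v,x_4,\dots,x_p$ be orthonormal, and set

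$$x_3=\frac{2x_1+2x_2+v}3,\qquad \beta_0=(1,1,0,\dots,0)',\qquad \lambda_1=3\sqrt{n\log p}.$$

The eigenvalues of $X'X/n$ are $1$ and $1\pm2\sqrt2/3$. Thus all conditions other than (B3) hold if $q$ is large and $0<\lambda_2=o(n)$.

Let $Z=\langle v,\varepsilon\rangle\sim N(0,1/n)$. For any $\beta$, the residual $r=y-X\beta$ satisfies

$$Z-\beta_3/3=\langle v,r\rangle=3\langle x_3,r\rangle-2\langle x_1,r\rangle-2\langle x_2,r\rangle. \tag{4.1}$$

By Lemma 1, $\tilde\beta_1$ and $\tilde\beta_2$ are positive with probability tending to one. The KKT conditions, displayed in (A.1) below, then bound the right side of (4.1) at $\tilde\beta$ by $-\ell$. Hence $\tilde\beta_3\ge3(Z+\ell)$. If also $Z>0$ and $\hat\beta$ has the correct signs, then (4.1) at $\hat\beta$ gives $Z\le3\mu/\tilde\beta_3\le\mu/\ell$. The conclusion of the theorem therefore fails with probability at least

$$P(Z>\mu/\ell)-o(1)=1-\Phi\Big(\frac{\lambda_2}{3\sqrt{\log p}}\Big)-o(1),$$

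where $\Phi$ is the standard normal distribution function. So (B3) is necessary in this design and cannot be weakened. We make no such claim for the numerical constants in (B1) and (B2).

## 5. Conclusions

Selection consistency of the adaptive LASSO under the GSC follows from one inequality for pairs that satisfy the KKT conditions. The inequality confines the first-stage estimator to a nonrandom model of bounded size, after which the second stage is no harder than it is for fixed $p$. This also explains why the second penalty parameter need only dominate $\sqrt{\log p}$ to overcome the noise.

## Appendix: Proof of Theorem 1

Given weights $\pi_j\ge0$, call $(\gamma,r)\in\mathbb R^p\times\mathbb R^n$ a *KKT pair* if

$$|\langle x_j,r\rangle|\le\pi_j\quad\text{and}\quad\langle x_j,r\rangle\gamma_j=\pi_j|\gamma_j|\qquad\text{for all }j. \tag{A.1}$$

Its *response* is $X\gamma+r$, and its *slack* at $j$ is $g_j=\pi_j-|\langle x_j,r\rangle|$. The KKT conditions say that if $\gamma$ minimizes $0.5\|z-X\gamma\|_n^2+\sum_j\pi_j|\gamma_j|$, then $(\gamma,z-X\gamma)$ is a KKT pair.

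**Lemma A.1.** *Let $(\gamma,r)$ be a KKT pair with response $z$ and slacks $g_j$. Let $(\bar\gamma,\bar r)$ be a KKT pair with the same weights and response $z+e$. Then*

$$\|X(\bar\gamma-\gamma)\|_n^2+\|\bar r-r\|_n^2+2\sum_jg_j|\bar\gamma_j|\le\|e\|_n^2, \tag{A.2}$$

*and $\bar\gamma_j=0$ whenever $g_j>\|e\|_n$.*

**Proof.** By (A.1),

$$\langle x_j,\bar r-r\rangle(\bar\gamma_j-\gamma_j)=\{\pi_j|\bar\gamma_j|-\langle x_j,r\rangle\bar\gamma_j\}+\{\pi_j|\gamma_j|-\langle x_j,\bar r\rangle\gamma_j\}\ge g_j|\bar\gamma_j|.$$

Expanding the squared norm of $e=X(\bar\gamma-\gamma)+(\bar r-r)$ gives (A.2). If $\bar\gamma_j\ne0$, then $|\langle x_j,\bar r\rangle|=\pi_j$, so $g_j\le\|\bar r-r\|_n\le\|e\|_n$. ∎

The first application is to the LASSO without noise.

**Lemma A.2.** *Under* (A3) *and* (B2), *there is a nonrandom KKT pair $(\gamma,r)$, with weights $\pi_j=\ell$ and response $X\beta_0$, such that $\|X(\gamma-\beta^*)\|_n\le\kappa\ell+\eta_n$ and the set*

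$$T=A_0\cup\{j:|\langle x_j,r\rangle|>\ell/2\}$$

*has fewer than $q$ elements.*

**Proof.** For $0\le t\le1$, let $(\gamma_t,r_t)$ be the KKT pair of a LASSO solution with response $tX\beta_0$. Put $N_t=4c^*\|r_t\|_n^2/\ell^2$. Then $N_0=0$, and $N_t$ is continuous in $t$ by (A.2). We show that

$$N_t<q-k\quad\text{implies}\quad N_t\le D_n. \tag{A.3}$$

Suppose $N_t<q-k$, and let $J=\{j:|\langle x_j,r_t\rangle|>\ell/2\}$. If $B\subseteq J$ and $|B|\le q$, the upper bound in (A3) gives

$$|B|\,\ell^2/4\le\sum_{j\in B}\langle x_j,r_t\rangle^2\le c^*\|r_t\|_n^2,$$

that is, $|B|\le N_t$. So $J$ has no subset of size $q$, and taking $B=J$ gives $|A_0\cup J|<q$.

By (A.1), $d=t\beta^*-\gamma_t$ vanishes outside $A_0\cup J$. Hence (A.1) and the lower bound in (A3) give

$$\langle r_t,Xd\rangle\le\ell(\|t\beta^*\|_1-\|\gamma_t\|_1)\le\ell\sum_{j\in A_0}|d_j|\le\kappa\ell\|Xd\|_n .$$

Since $r_t=Xd+tf$, it follows that $\|Xd\|_n\le\kappa\ell+\|f\|_n$. Also $|\langle r_t,f\rangle|\le\ell\eta_n$ by (A.1) and (1.2). Therefore

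$$\|r_t\|_n^2=\langle r_t,Xd\rangle+t\langle r_t,f\rangle\le\kappa\ell(\kappa\ell+\|f\|_n)+\ell\eta_n,$$

which proves (A.3).

Thus $N_t$ starts at zero and never enters the interval $(D_n,q-k)$, which is nonempty by (B2). By continuity, $N_1<q-k$. The bounds on $|A_0\cup J|$ and $\|Xd\|_n$ at $t=1$ give the lemma. ∎

The second application adds the noise.

**Proof of Lemma 1.** Take $\gamma$, $r$, and $T$ from Lemma A.2. Let $U=T$ if $p\to\infty$, and let $U=\{1,\dots,p\}$ if $p$ is bounded. Write $\varepsilon=e+\xi$, where $e=\Pi\varepsilon$ and $\Pi$ is the orthogonal projection onto the span of $\{x_j:j\in U\}$. Since $U$ is nonrandom, $E\|e\|_n^2\le\sigma^2|U|/n$. Hence

$$\|e\|_n=O_p(n^{-1/2}),\qquad \langle x_j,\xi\rangle=0\quad\text{for } j\in U. \tag{A.4}$$

Fix $\theta$ with $\sqrt2\,\sigma/L<\theta<1/2$. The event $\max_j|\langle x_j,\xi\rangle|\le\theta\ell$ is certain if $p$ is bounded. If $p\to\infty$, then (3.3) with $a=(I-\Pi)x_j$ shows that it fails with probability at most $2p^{1-\theta^2L^2/(2\sigma^2)}\to0$. We work on this event.

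The vector $\gamma$ vanishes outside $T$, and $\xi$ is orthogonal to the columns in $T$. So $(\gamma,r+\xi)$ is a KKT pair with response $y-e$ and slack at least $(1/2-\theta)\ell$ outside $T$. Apply Lemma A.1 to this pair and $(\tilde\beta,y-X\tilde\beta)$. If $p\to\infty$, then $\|e\|_n=o_p(\ell)$, so $\tilde\beta$ vanishes outside $T$ with probability tending to one. This proves (i), which is trivial for bounded $p$.

For (ii), let $\rho=\sum_{j\notin T}|\tilde\beta_j|$. By (A.2), $\|X(\tilde\beta-\gamma)\|_n\le\|e\|_n$ and $(1-2\theta)\ell\rho\le\|e\|_n^2$. Both $\|X(\tilde\beta-\gamma)\|_n$ and $\rho$ are thus $O_p(\ell)$, because $n^{-1/2}=O(\ell)$. Applying (A3) to the part of $\tilde\beta-\beta^*$ supported on $T$ gives

$$\|\tilde\beta-\beta^*\|_2\le\rho+c_*^{-1/2}\{\rho+\|X(\tilde\beta-\gamma)\|_n+\|X(\gamma-\beta^*)\|_n\}=O_p(\ell+\eta_n).$$

This is $O_p(h_n)$ by (A2) and (B1). ∎

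The third application is to the adaptive LASSO.

**Proof of Theorem 1.** Every subsequence has a further subsequence along which $p$ is bounded or tends to infinity, so we may assume that one of these holds. Take $U$, $e$, and $\xi$ as above, and put

$$\delta=\|\tilde\beta-\beta^*\|_2=O_p(h_n),\qquad R=\eta_n+\|e\|_n+\frac{4\kappa\mu}{b_{n1}}.$$

By (A.4), (A5), and (B3),

$$\frac R{b_{n1}}=O_p\Big(\frac{\eta_n+h_n}{b_{n1}}+\frac{\lambda_2}{nb_{n1}^2}\Big)=o_p(1),\qquad \frac{R\delta}\mu=O_p\Big(\frac{n\eta_nh_n}{\lambda_2}+\frac{\sqrt{\log p}}{\lambda_2}+\frac{h_n}{b_{n1}}\Big)=o_p(1).$$

Hence, with probability tending to one,

$$\tilde A_1\subseteq U,\qquad \delta\le b_{n1}/2,\qquad R\delta<\mu,\qquad R<\sqrt{c_*}\,b_{n1}. \tag{A.5}$$

Assume (A.5), so that $A_0\subseteq\tilde A_1$. Delete the columns outside $\tilde A_1$. On the remaining columns, (3.2) has weights $\pi_j=\mu/|\tilde\beta_j|$. These satisfy $\pi_j\le2\mu/b_{n1}$ on $A_0$ and $\pi_j\ge\mu/\delta>R$ elsewhere. Define

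$$s=(\pi_j\operatorname{sgn}\beta_{0j})_{j\in A_0},\qquad u=X_{A_0}C_{A_0}^{-1}s.$$

Then $\langle x_j,u\rangle=s_j$ for $j\in A_0$, and $\|u\|_n=(s'C_{A_0}^{-1}s)^{1/2}\le2\kappa\mu/b_{n1}$.

By (A.4), $\xi$ is orthogonal to all remaining columns. So $(\beta^*,u+\xi)$ is a KKT pair with response $y-(f+e-u)$. Its slack outside $A_0$ exceeds $R-\|u\|_n$, and

$$\|f+e-u\|_n\le\eta_n+\|e\|_n+\|u\|_n\le R-\|u\|_n .$$

Lemma A.1, applied to this pair and $(\hat\beta,y-X\hat\beta)$, shows that $\hat\beta$ vanishes outside $A_0$. Finally, (A3), (A.2), and (A.5) give

$$\|\hat\beta-\beta^*\|_2\le c_*^{-1/2}\|X(\hat\beta-\beta^*)\|_n\le c_*^{-1/2}R<b_{n1},$$

so $\hat\beta_j$ has the sign of $\beta_{0j}$ for every $j\in A_0$. ∎

## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

Duval, V. and Peyré, G. (2015). Sparse spikes deconvolution on thin grids. arXiv:1503.08577.

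El Ghaoui, L., Viallon, V. and Rabbani, T. (2010). Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219.

Foucart, S., Tadmor, E. and Zhong, M. (2023). On the sparsity of LASSO minimizers in sparse data recovery. *Constr. Approx.* **57**, 901-919.

Fuchs, J.-J. (2004). On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory* **50**, 1341-1344.

Horowitz, J. L. and Huang, J. (2013). Penalized estimation of high-dimensional models under a generalized sparsity condition. *Statist. Sinica* **23**, 725-748.

Huang, J., Ma, S. and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. *Statist. Sinica* **18**, 1603-1618.

Javanmard, A. and Montanari, A. (2013). Model selection for high-dimensional regression under the generalized irrepresentability condition. arXiv:1305.0355.

Meinshausen, N. and Yu, B. (2009). Lasso-type recovery of sparse representations for high-dimensional data. *Ann. Statist.* **37**, 246-270.

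Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267-288.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**, 1198-1232.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electron. J. Statist.* **5**, 688-749.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Wang, J., Wonka, P. and Ye, J. (2015). Lasso screening rules via dual polytope projection. *J. Mach. Learn. Res.* **16**, 1063-1101.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**, 1567-1594.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7**, 2541-2563.

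Zhou, S., van de Geer, S. and Bühlmann, P. (2009). Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. arXiv:0903.2515.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
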